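\documentclass[reprint,nofootinbib,amsmath,amssymb,aps]{revtex4-2}

\usepackage{amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=magenta]{hyperref}

\newcommand{\mysection}[1]{\paragraph*{#1 ---}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\CV}{(\mathcal{C}^v_\ell)^2}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of Prototype Emergence in Dense Hopfield Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dense Hopfield network that stores only the leaves of a tree of correlated patterns can acquire energy minima at their unseen ancestors. Cowsik and Sriram proved this by bounding the coefficient of variation of the energy gap through a diagrammatic expansion. We give a proof of about one page. A concentration estimate for a single overlap removes the nonlinearity, and a telescoping identity known from broadcasting on trees turns the variance into a sum of squares, one for each node. A product of two geometric series bounds this sum. We recover the theorem over its whole parameter range, with the same leading constant and the same scaling thresholds. The argument also removes an exponential prefactor from the bound and shows that what remains is an asymptotic equality.
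\end{abstract}

\maketitle

\mysection{Introduction}

An associative memory that is shown many noisy versions of a pattern may come to store the pattern itself. This is among the simplest forms of generalization, and it can be studied exactly in the Hopfield network~\cite{hopfield} and in its dense variants, whose energy is a polynomial of high degree~\cite{krotov}.

Cowsik and Sriram~\cite{CS} considered data with many levels of such structure. Patterns are copied with errors down a tree, and the network stores the last generation only. Their main result, Theorem~6 of Ref.~\cite{CS}, bounds the relative fluctuations of the energy cost of flipping one spin of an ancestor. It implies that quasi-polynomially many examples make any given ancestor in a tree of logarithmic depth a local minimum, with probability tending to one.

Their proof must answer two questions: 1) Why may a high power of a random overlap be replaced by a constant, even inside a variance? 2) How does one sum the correlations over all pairs of leaves? They settle the first with four lemmas, which expand the powers, count coinciding indices by set partitions, and invoke the FKG inequality. They settle the second with a thirteen-case enumeration of diagrams, which leads to five series. We answer the first with the mean value theorem and Hoeffding's lemma, applied to one leaf at a time. For the second we exchange the order of summation, after which no pairs have to be counted.

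We pause to place the argument in the literature. The retrieval of an archetype from one generation of examples was studied in Refs.~\cite{agliari1,agliari2}, and the corresponding dynamics in Ref.~\cite{callegaris}. Ref.~\cite{heydenreich} proves retrieval results for networks with a layered architecture. Exponential moments are a standard tool in rigorous work on dense memories~\cite{demircigil}. Our main borrowed idea comes from Evans, Kenyon, Peres and Schulman~\cite{EKPS}, who expressed the second moment of a weighted sum of leaf spins through the energy of a flow in an electrical network. Lyons~\cite{lyons} used the same device for percolation, and the case of equal weights appears in recent work on linear classifiers~\cite{garnier}. From Ref.~\cite{CS} we keep the separation of the flipped site from the other sites, the description of covariances by the length of a shared path, and the final use of Chebyshev's inequality. Our contribution is to reduce the energy gap directly to a flow out of the ancestor being tested, and to estimate that flow from both sides. We know of no earlier proof of the theorem other than the original one.

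\mysection{Model Description}

The data live on a tree of depth $h$. The root has $K$ children and every other internal node has $K-1$. Each node carries a pattern in $\{-1,1\}^N$, obtained from its parent's by flipping each bit independently with a fixed probability $0<p<1/2$. We write $q=1-2p$. Only the leaf patterns $\boldsymbol\xi^\mu$ enter the energy,
\begin{equation}
E(\boldsymbol\sigma)=-\sum_\mu(\boldsymbol\xi^\mu\cdot\boldsymbol\sigma)^n .
\end{equation}
We test the pattern $\boldsymbol\sigma$ at a node of depth $\ell$, called the probe. The gap $\Delta E_i$ is the change in energy when its $i$th spin is flipped, and the probe is stable if all $N$ gaps are positive. The squared coefficient of variation is $\CV=\Var(\Delta E_i)/\av{\Delta E_i}^2$, where brackets average over the data.

\mysection{Memory Stability and Emergent Minima}

Let $0<\ell<h$, $q^{2h}=\omega(n/\sqrt N)$, $K\gg3$ and $q^{-2}\ll K\ll q^{-2n+1}$. The bound of Ref.~\cite{CS} reads
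\begin{align}\label{eq:original}
\CV\le{}& e^{2(h-\ell)/(K-1)}(1-q^2)\left[K^2q^{4n-2}+(Kq^2)^{-1}\right]\nonumber\\
&\times(1+\nu)(1+o(1)),
\end{align}
with $\nu=O(K^2q^{4n-2}+Kq^{2n}+(Kq^2)^{-1})$. We outline our derivation here. The supplemental material has the formal statements and complete proofs.

Let $|u|$ be the distance from the probe to a node $u$. The contribution of a leaf $\mu$ to the gap is a sign, set by site $i$, times a function of the overlap on the remaining sites. That overlap is close to $Nq^{|\mu|}$ and fluctuates by $O(\sqrt N)$. Its $(n-1)$th power therefore has relative fluctuations $O(nq^{-2h}/\sqrt N)$, which vanish by hypothesis. To leading order the gap is a vote among the leaves, in which the mean contribution of $\mu$ is proportional to $q^{n|\mu|}$.

Now send a current $q^{n|\mu|}$ from the probe to each leaf $\mu$, and let $\theta_u$ be the fraction of the total current that reaches $u$. Two leaves are correlated only through the part of the route that they share. Spreading their covariance over the shared nodes gives
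\begin{equation}\label{eq:mainflow}
\CV=(1+o(1))(1-q^2)\sum_{u\ne\text{probe}}q^{-2|u|}\theta_u^2 .
\end{equation}
If we group the nodes by the numbers of upward and downward steps needed to reach them, each upward step costs a factor of about $K^2q^{4n-2}$, and each downward step a factor of about $(Kq^2)^{-1}$. Both are small, so the neighbors of the probe dominate the sum. The parent supplies the first term in the bracket of Eq.~\eqref{eq:original} and the children supply the second. We obtain Eq.~\eqref{eq:original} as an equality, without the exponential.

The probe is unstable with probability at most $N\CV$. This vanishes for slightly superlinear $K$, $n=c_n\log N$ and $h=c_h\log N$, provided that $c_n\log(1/q)>3/4$ and $c_h\log(1/q)<1/4$. These are the thresholds of Ref.~\cite{CS}, and the number of stored examples is $N^{\Theta(\log N)}$.

\mysection{Discussion}

Equation~\eqref{eq:mainflow} explains the two ends of the window for $K$. At the lower end the children are too few to average out their own errors, and the condition $(K-1)q^2>1$ that appears in our proof is the reconstruction threshold for broadcasting on trees~\cite{EKPS}. At the upper end too much current leaves through the parent. All of that current crosses one edge, so a single copying error reverses all of the corresponding votes together.

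Because our estimate is two-sided, $N\CV$ can vanish inside this window only if $K/N\to\infty$. A proof of stability for smaller $K$ must therefore go beyond Chebyshev's inequality and a union bound. The derivation of Eq.~\eqref{eq:mainflow} does not use the regularity of the tree, so it may also be useful for unbalanced hierarchies.

\clearpage
\onecolumngrid

\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
\textbf{\large Supplemental Material for ``A Short Proof of Prototype Emergence in Dense Hopfield Models''}
\end{center}

\section{Moment Formulas and Concentration}

We first fix the model and write the gap in a factorized form. Throughout, the constants in $O(\cdot)$ are absolute.

\begin{definition}[The Model of Ref.~\cite{CS}]
Take a rooted tree with all leaves at depth $h$, in which the root has $K$ children and every other internal node has $K-1$. Attach to each edge a noise vector in $\{-1,1\}^N$. All entries of these vectors are independent, and each equals $-1$ with probability $p\in(0,1/2)$, so its mean is $q=1-2p$. The root carries an independent uniform pattern. The pattern of a child is the entrywise product of its parent's pattern and the noise on the edge between them. The energy is $E(\boldsymbol\sigma)=-\sum_\mu(\boldsymbol\xi^\mu\cdot\boldsymbol\sigma)^n$, where $\boldsymbol\xi^\mu$ runs over the leaf patterns and $n\ge2$ is an integer, not necessarily even.
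\end{definition}

Fix a probe node $\star$ of depth $\ell$, with pattern $\boldsymbol\sigma$. By \emph{the path to $u$} we mean the simple path from $\star$ to $u$, endpoints included. Its length is $|u|\le2h$. The small parameter is
\begin{equation}
\delta=\frac{n\,q^{-2h}}{\sqrt N},
\end{equation}
so that the hypothesis $q^{2h}=\omega(n/\sqrt N)$ says exactly that $\delta\to0$.

The variable $\xi^\mu_j\sigma_j$ is the product of the $j$th noise entries along the path to $\mu$, and so has mean $q^{|\mu|}$. Fix a site $i$ and put
\begin{equation}
S_\mu=\sum_{j\ne i}\xi^\mu_j\sigma_j,\qquad
X_\mu=\frac{\xi^\mu_i\sigma_i}{q^{|\mu|}},\qquad
R_\mu=\frac{(S_\mu+1)^n-(S_\mu-1)^n}{2n\,(Nq^{|\mu|})^{n-1}} .
\end{equation}
Flipping spin $i$ changes the overlap with leaf $\mu$ from $S_\mu+\xi^\mu_i\sigma_i$ to $S_\mu-\xi^\mu_i\sigma_i$. Since $\xi^\mu_i\sigma_i=\pm1$, the gap is exactly
\begin{equation}\label{eq:gap}
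\Delta E_i=2nN^{n-1}\sum_\mu q^{n|\mu|}X_\mu R_\mu .
\end{equation}
Here $\av{X_\mu}=1$. The families $(X_\mu)$ and $(R_\mu)$ involve different sites, so they are independent of each other.

All that we need to know about the nonlinearity is that $R_\mu$ is close to one.

\begin{lemma}[Concentration of the Bulk Factor]\label{lem:bulk}
Let $Z_\mu=(|S_\mu-\av{S_\mu}|+2)/\sqrt N$. Then
\begin{equation}
|R_\mu-1|\le e^{\delta Z_\mu}-1\qquad\text{and}\qquad\av{e^{2Z_\mu}}\le2e^6 .
\end{equation}
In particular, $\av{(R_\mu-1)^2}\le2e^6\delta^2$ whenever $\delta\le1$.
\end{lemma}

The proof is in Sec.~\ref{sec:bulk}. Although the main theorem does not require it, the lemma also gives a two-sided form of the other theorem of Ref.~\cite{CS}, numbered 2 there.

\begin{theorem}[Higher Moments of the Gap]\label{thm:moments}
Let $\Delta\tilde E_i$ be the right side of Eq.~\eqref{eq:gap} with every $R_\mu$ replaced by $1$. For every positive integer $m$ with $m\delta\le1$,
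\begin{equation}
\av{(\Delta E_i)^m}=(1+O(m\delta))\,\av{(\Delta\tilde E_i)^m}.
\end{equation}
\end{theorem}

\begin{proof}
Given leaves $\mu_1,\dots,\mu_m$, let $\bar Z$ be the average of the $Z_{\mu_a}$. Lemma~\ref{lem:bulk} and convexity give
\[
\Big|\prod_aR_{\mu_a}-1\Big|\le e^{m\delta\bar Z}-1\le m\delta\,e^{\bar Z}\le\delta\sum_ae^{Z_{\mu_a}},
\]
so $\av{\prod_aR_{\mu_a}}=1+O(m\delta)$. In the $m$th moment of Eq.~\eqref{eq:gap} these averages have positive coefficients, because $\av{\prod_aX_{\mu_a}}$ is a power of $q$. The relative error therefore passes to the sum.
\end{proof}

\section{First Two Moments}

\subsection{A Sum over Nodes}

Define the current through a node $u$ by
\begin{equation}
W_u=\sum_{\mu:\ u\text{ lies on the path to }\mu}q^{n|\mu|}.
\end{equation}
Thus $W_\star$ is the total current, and $\theta_u=W_u/W_\star$ in the main text. The next lemma, proved in Sec.~\ref{sec:flow}, carries the flow identity of Ref.~\cite{EKPS} over to the energy gap.

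\begin{lemma}[Flow Formula]\label{lem:flow}
If $\delta$ is below a suitable absolute constant, then $\av{\Delta E_i}>0$ and
\begin{equation}\label{eq:flow}
\CV=(1+\varepsilon)(1-q^2)\,\mathcal E,\qquad
\mathcal E=\sum_{u\ne\star}q^{-2|u|}\left(\frac{W_u}{W_\star}\right)^2,\qquad
\varepsilon=O\!\left(\delta+\frac{\delta^2}{1-q^2}\right).
\end{equation}
\end{lemma}

\subsection{Coefficient of Variation and Stability}

Estimating $\mathcal E$ yields the main theorem.

\begin{theorem}[Stability of Ancestor Prototypes]\label{thm:main}
Fix $p\in(0,1/2)$. Let $K,n,h,\ell$ depend on $N$, with $0<\ell<h$ and $q^{2h}=\omega(n/\sqrt N)$ as $N\to\infty$.

(i) If $2q^{-2}\le K\le\frac12q^{-2n+1}$, then
\begin{equation}\label{eq:cv}
\CV=(1-q^2)\left[K^2q^{4n-2}+(Kq^2)^{-1}\right](1+\nu)(1+o(1)),
\end{equation}
where $|\nu|=O\big(K^2q^{4n-2}+Kq^{2n}+(Kq^2)^{-1}\big)$ and the $o(1)$ is uniform in $K$ and $\ell$.

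(ii) If $K/N\to\infty$ and $NK^2q^{4n}\to0$, then
\begin{equation}
\mathbb P\left(\Delta E_i\le0\text{ for some }i\right)=o(1).
\end{equation}

(iii) The conditions above on $K,n,h$ all hold for large $N$ when $K\propto N\kappa(N)$, with $\kappa\to\infty$ and $\kappa=N^{o(1)}$, and $n=c_n\log N+O(1)$, $h=c_h\log N+O(1)$, where
\begin{equation}\label{eq:thresholds}
c_n\log(1/q)>\tfrac34,\qquad 0<c_h\log(1/q)<\tfrac14 .
\end{equation}
\end{theorem}

The proof is in Sec.~\ref{sec:main}. The window in (i) contains the regime $q^{-2}\ll K\ll q^{-2n+1}$, and Eq.~\eqref{eq:cv} implies Eq.~\eqref{eq:original} because $e^{2(h-\ell)/(K-1)}\ge1$. Parts (ii) and (iii) give stability however slowly $\kappa$ grows. Both assertions of Theorem~6 of Ref.~\cite{CS} therefore follow.

\section{Proofs and Derivations}

Beyond elementary inequalities we use only Hoeffding's lemma~\cite{hoeffding}: a random variable $x$ with values in $[-1,1]$ satisfies $\av{e^{t(x-\av x)}}\le e^{t^2/2}$ for all real $t$.

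\subsection{Proof of Lemma~\ref{lem:bulk}}\label{sec:bulk}

\begin{proof}
Put $\rho=q^{|\mu|}\ge q^{2h}$ and drop the index $\mu$. By the mean value theorem, $(S+1)^n-(S-1)^n=2n(S+\tau)^{n-1}$ for some $|\tau|\le1$. Hence
\[
R=(1+y)^{n-1},\qquad y=\frac{S+\tau-N\rho}{N\rho}.
\]
Since $\av S=(N-1)\rho$, the numerator of $y$ is at most $\sqrt N Z$ in absolute value. Thus $n|y|\le\delta Z$, and
\[
|R-1|\le(1+|y|)^{n-1}-1\le e^{\delta Z}-1 .
\]
Hoeffding's lemma, applied to the $N-1$ independent terms of $S$, gives $\av{e^{\pm2(S-\av S)/\sqrt N}}\le e^2$. Adding the two signs, we get $\av{e^{2Z}}\le e^4\cdot2e^2$. The last assertion follows because $e^{\delta Z}-1\le\delta e^Z$ for $\delta\le1$, by convexity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flow}}\label{sec:flow}

\begin{proof}
By Lemma~\ref{lem:bulk} and the Cauchy--Schwarz inequality, any leaves $\mu,\mu'$, possibly equal, satisfy
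\[
\av{R_\mu}=1+O(\delta),\qquad\av{R_\mu R_{\mu'}}=1+O(\delta),\qquad\Cov(R_\mu,R_{\mu'})=O(\delta^2).
\]
The first estimate and Eq.~\eqref{eq:gap} give $\av{\Delta E_i}=2nN^{n-1}W_\star(1+O(\delta))$, which is positive for small $\delta$.

Let $s=s(\mu,\mu')$ be the number of edges shared by the paths to $\mu$ and $\mu'$. The noise on these edges cancels in $X_\mu X_{\mu'}$, so $\av{X_\mu X_{\mu'}}=q^{-2s}$. By the independence of the two families,
\begin{align}\label{eq:cov}
\Cov(X_\mu R_\mu,X_{\mu'}R_{\mu'})
&=(q^{-2s}-1)\av{R_\mu R_{\mu'}}+\Cov(R_\mu,R_{\mu'})\nonumber\\
&=(q^{-2s}-1)\left[1+O\!\left(\delta+\frac{\delta^2}{1-q^2}\right)\right].
\end{align}
For $s\ge1$ the second line uses $q^{-2s}-1\ge1-q^2$. For $s=0$ the paths share no edge, so $R_\mu$ and $R_{\mu'}$ are independent and both lines vanish.

Apart from $\star$, the two paths share exactly one node at each distance $1,\dots,s$. We can therefore telescope:
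\[
q^{-2s}-1=(1-q^2)\sum_{k=1}^sq^{-2k}=(1-q^2)\sum_{\substack{u\ne\star\\ u\text{ on both paths}}}q^{-2|u|}.
\]
Multiply by $q^{n|\mu|}q^{n|\mu'|}$ and sum over both leaves. For a fixed $u$ the two sums separate, and each equals $W_u$:
\begin{equation}\label{eq:squares}
\sum_{\mu,\mu'}q^{n|\mu|}q^{n|\mu'|}\big(q^{-2s(\mu,\mu')}-1\big)=(1-q^2)\sum_{u\ne\star}q^{-2|u|}W_u^2 .
\end{equation}
Every term on the left is nonnegative. By Eq.~\eqref{eq:gap}, $\Var(\Delta E_i)$ is therefore $(2nN^{n-1})^2$ times Eq.~\eqref{eq:squares}, up to the relative error in Eq.~\eqref{eq:cov}. Dividing by the squared mean gives Eq.~\eqref{eq:flow}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proof}
(i) Put
\[
b=K-1,\qquad\gamma=bq^{2n},\qquad\alpha=\gamma^2q^{-2}=b^2q^{4n-2},\qquad\beta=(bq^2)^{-1}.
\]
The hypothesis gives $K\ge3$, $\gamma\le\frac12$, $\alpha\le\frac14$ and $\beta\le\frac34$. Since $\mathcal E$ depends only on ratios of currents, we may work with $w_u=W_u/(bq^n)^{h-\ell}$.

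Say that $u$ has type $(a,c)$ if the path to $u$ takes $a$ steps up, toward the root, and then $c$ steps down. There are at most $b^c$ such nodes, because each downward step has at most $b$ choices. This holds at the root too, where the child just left is excluded.

If $c\ge1$, the current through $u$ goes to the $b^{h-\ell+a-c}$ leaves of its subtree. Each is at distance $h-\ell+2a$ from the probe, so
\begin{equation}\label{eq:down}
w_u=\gamma^ab^{-c}\qquad(c\ge1).
\end{equation}
If $c=0$, every path to a leaf through $u$ takes its first downward step to a node of type $(a',1)$ with $a'\ge a$. Hence
\begin{equation}\label{eq:up}
w_u\le\sum_{a'\ge a}b\cdot\gamma^{a'}b^{-1}=\frac{\gamma^a}{1-\gamma}\qquad(c=0).
\end{equation}
The $b$ children of the probe carry $1/b$ each, so $1\le w_\star\le(1-\gamma)^{-1}$.

By Eqs.~\eqref{eq:down} and \eqref{eq:up}, the nodes of type $(a,c)$ contribute to $\mathcal E$ at most
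\[
b^c\,q^{-2(a+c)}\left(\frac{\gamma^ab^{-c}}{1-\gamma}\right)^2=\frac{\alpha^a\beta^c}{(1-\gamma)^2}.
\]
Summing over $(a,c)\ne(0,0)$ gives
\begin{equation}\label{eq:upper}
\mathcal E\le\frac1{(1-\gamma)^2}\left[\frac1{(1-\alpha)(1-\beta)}-1\right]\le\frac{\alpha+\beta}{(1-\alpha)(1-\beta)(1-\gamma)^2}.
\end{equation}
For a lower bound we keep only the neighbors of the probe. Its parent has at least $b-1$ children of type $(1,1)$, and so carries at least $(1-1/b)\gamma$. Together with the $b$ children of the probe, this gives
\begin{equation}\label{eq:lower}
\mathcal E\ge(1-\gamma)^2\left[(1-1/b)^2\alpha+\beta\right].
\end{equation}
As $1/b\le\beta$, the two bounds show that $\mathcal E=(\alpha+\beta)(1+O(\alpha+\beta+\gamma))$. Replacing $b$ by $K$ multiplies each of $\alpha,\beta,\gamma$ by $1+O(1/K)$, and this error is absorbed in $\nu$ because $1/K\le(Kq^2)^{-1}$. Lemma~\ref{lem:flow} now gives Eq.~\eqref{eq:cv}, since $\delta\to0$.

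(ii) For large $N$ the hypothesis of (i) holds and the mean gap is positive. Chebyshev's inequality and a union bound over the $N$ sites give
\[
\mathbb P\left(\Delta E_i\le0\text{ for some }i\right)\le N\CV=O\!\left(NK^2q^{4n-2}+\frac N{Kq^2}\right)=o(1).
\]

(iii) With the stated scaling,
\[
\delta=N^{2c_h\log(1/q)-1/2+o(1)},\qquad NK^2q^{4n}=N^{3-4c_n\log(1/q)+o(1)},\qquad N/K\propto1/\kappa(N).
\]
The first two tend to zero by Eq.~\eqref{eq:thresholds}, and the third because $\kappa\to\infty$.
\end{proof}

\end{document}
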